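\documentclass[twocolumn]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\xtrue}{\widetilde{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of the guarantees for non-convex binary compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Fosson's theorem that a sparse binary signal is an isolated local minimum of a least squares functional with concave penalty. A difference of squares shows that the functional has positive slope along the segments issuing from the signal, within an explicit radius. The same slope rules out every other binary point as a local minimum and, with one more step, gives the optimal radius of isolation.
\end{abstract}

\section{Introduction}\label{sec:intro}
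In binary compressed sensing (BCS), one observes $m<n$ linear measurements of a sparse vector in $\{0,1\}^n$ and wishes to reconstruct it. A convex approach is basis pursuit restricted to $[0,1]^n$, which is analyzed in \cite{kei17} through null space properties. Fosson \cite{fos18} instead minimizes a least squares functional with a concave penalty over $[0,1]^n$. The main theorem of \cite{fos18} states that the true signal is an isolated local minimum, provided that its sparsity is at most $m$ and a mild eigenvalue condition holds. Two companion theorems state that, for a small penalty, every other binary vector has a larger cost and is not a local minimum. Later papers turn to global minimization of related functionals \cite{fos19,cer21}; we have not compared our argument with their proofs.

The proof of the main theorem in \cite{fos18} searches a small box for the minimum. It discards an interior saddle point, solves a linear system on each $m$-dimensional face, approximates the solutions for small values of the parameters, and inspects the remaining candidates. Each companion theorem then has its own computation.

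One may also deduce the main theorem from the second-order sufficient conditions of nonlinear programming \cite{mcc67,man80}, but this moves the work into their proof. That proof usually proceeds by contradiction: it extracts a limit of normalized directions, places the limit in a critical cone, and evaluates the Hessian there (see \cite{loh17} for a version with concave penalties). The outcome is a strict minimum, and a further argument is needed to exclude other minima nearby \cite{rob82}. Quantitative versions for quadratic programs are given in \cite{bom16}.

Our contribution is a proof that consists of one identity, whose terms are visibly non-negative. It uses no compactness, no optimality theorem and no matrix inversion. The identity is written for the slope of the functional rather than for its value, so that strictness and isolation come together, and both companion theorems reduce to one line. The underlying ideas are not new. That a positive first-order term dominates the quadratic terms is the principle behind \cite{mcc67}, and testing a candidate minimum in the direction of the true signal is standard in sparse estimation \cite{loh15}.

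Section \ref{sec:ps} fixes the setting and Section \ref{sec:theo} contains the proofs. An example in Section \ref{sec:ex} shows the limits of the results, and some closing remarks follow.

\section{Problem statement}\label{sec:ps}
Let $A\in\R^{m,n}$ with $m<n$. The unknown signal $\xtrue\in\{0,1\}^n$ has support $S$ of size $k$, and $y=A\xtrue$. For $\lambda>0$ and $x\in[0,1]^n$, the functional of \cite{fos18} is
\begin{equation}\label{eq:F}
\fun(x):=\frac12\|y-Ax\|_2^2+\lambda\sum_{i=1}^n\Big(x_i-\frac12x_i^2\Big).
\end{equation}
The second term is a minimax concave penalty \cite{zha10}. The Hessian of $\fun$ is the symmetric matrix
\[
Q:=A^TA-\lambda I,
\]
which has $-\lambda$ as an eigenvalue because $m<n$. We denote its spectral norm by $\|Q\|_2$.

Local minima are always taken relative to $[0,1]^n$. We use the word \emph{isolated} in the strong sense: all other points of some neighborhood have a strictly larger cost, and none of them is a local minimum.

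\section{Theoretical guarantees}\label{sec:theo}
Theorem \ref{local} below is the main theorem of \cite{fos18}, with an explicit neighborhood. Theorem \ref{binary} contains Theorems 2 and 3 of \cite{fos18}, with an explicit bound on $\lambda$. Theorem \ref{radius} is a supplement, which the first two do not need. The hypotheses are those of \cite{fos18}.

\begin{assumption}\label{ass}$~$
\begin{itemize}
\item[({\tt a})] $B^TB-\lambda I$ is positive definite for each matrix $B$ formed by $m$ columns of $A$;
\item[({\tt b})] $k\le m$;
\item[({\tt c})] $Ah\neq0$ for each nonzero $h\in\{0,\pm1\}^n$.
\end{itemize}
\end{assumption}

Condition ({\tt a}) says that $v^TQv>0$ for every $v\ne0$ with at most $m$ nonzero entries. Condition ({\tt c}) says that no column is a signed sum of other columns, which is the sense in which general position is used in \cite{fos18}.

Write a point of $[0,1]^n$ as $x=\xtrue+h$. Then $h_i\ge0$ for $i\notin S$, so $\ell(h):=\sum_{i\notin S}h_i\ge0$. Expanding \eqref{eq:F} along the segment from $\xtrue$ to $x$ gives
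\begin{equation}\label{eq:ray}
\fun(\xtrue+th)-\fun(\xtrue)=t\lambda\ell(h)+\frac{t^2}{2}h^TQh
\end{equation}
for $t\in[0,1]$. At $t=1$, this parabola has slope
\[
D(h):=\lambda\ell(h)+h^TQh
\]
and value $\frac12\big(D(h)+\lambda\ell(h)\big)$. If the slope is positive, then so is the value, and a slight decrease of $t$ lowers the cost. Hence
\begin{equation}\label{eq:test}
D(h)>0\ \Longrightarrow\
\begin{cases}
\fun(x)>\fun(\xtrue),\text{ and}\\
x\text{ is not a local minimum.}
\end{cases}
\end{equation}

\begin{theorem}\label{local}
If ({\tt a}) and ({\tt b}) hold, then $\xtrue$ is an isolated local minimum of $\fun$. More precisely, every $x\in[0,1]^n$ with
\[
0<\|x-\xtrue\|_2<\frac{\lambda}{2\|Q\|_2}
\]
satisfies $\fun(x)>\fun(\xtrue)$ and is not a local minimum.
\end{theorem}

\begin{proof}
Let $h=x-\xtrue$, and let $u$ agree with $h$ on $S$ and vanish elsewhere. Since $h^TQh-u^TQu=(h-u)^TQ(h+u)$,
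\begin{equation}\label{eq:key}
D(h)=u^TQu+\sum_{i\notin S}h_i\Big(\lambda+[Q(h+u)]_i\Big).
\end{equation}
Each factor in large parentheses is positive, because $\|Q(h+u)\|_2\le2\|Q\|_2\|h\|_2<\lambda$. As $h_i\ge 0$ for $i\notin S$, the sum is non-negative, and vanishes only if $h=u$. By ({\tt a}) and ({\tt b}), $u^TQu$ is non-negative, and vanishes only if $u=0$. Since $h\ne0$, we get $D(h)>0$, and \eqref{eq:test} applies.
\end{proof}

The proof uses only the positive definiteness of the $S\times S$ block of $Q$. The columns of $A$ outside $S$ may thus be arbitrary.

We turn to the other binary points. Under ({\tt c}), the number
\[
\gamma:=\min\big\{\|Ah\|_2^2:\ h\in\{0,\pm1\}^n,\ h\ne0\big\}
\]
is positive, so $\lambda k<\gamma$ for all sufficiently small $\lambda$.

\begin{theorem}\label{binary}
If ({\tt c}) holds and $\lambda k<\gamma$, then every $z\in\{0,1\}^n$ other than $\xtrue$ satisfies $\fun(z)>\fun(\xtrue)$ and is not a local minimum of $\fun$.
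\end{theorem}

\begin{proof}
The vector $h=z-\xtrue\in\{0,\pm1\}^n$ has $h_i=h_i^2$ for $i\notin S$. These terms cancel in $D(h)$, which leaves
\[
D(h)=\|Ah\|_2^2-\lambda\sum_{i\in S}h_i^2\ge\gamma-\lambda k>0.
\]
Again \eqref{eq:test} applies.
\end{proof}

By using ({\tt a}) for all selections of columns, we can exclude other local minima from a much larger region, which depends on neither $A$ nor $\lambda$. The two cases of the next proof adapt two known arguments: convexity along sparse directions \cite{zha10,car20}, and the linear independence of the active columns at a local minimum of a concave-penalized problem \cite{che10}.

\begin{theorem}\label{radius}
If ({\tt a}) holds, then every local minimum $x\ne\xtrue$ of $\fun$ satisfies $\|x-\xtrue\|_\infty=1$. In other words, $x_i=1-\xtrue_i$ for some $i$.
\end{theorem}

\begin{proof}
Let $x=\xtrue+h\in[0,1]^n$ with $0<\|h\|_\infty<1$, and let $T$ be the support of $h$. We show that $x$ is not a local minimum.

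If $|T|\le m$, then $D(h)\ge h^TQh>0$ by ({\tt a}), and \eqref{eq:test} applies.

If $|T|>m$, there is $w\ne0$ supported in $T$ with $Aw=0$. Since $0<x_i<1$ for $i\in T$, the points $x\pm tw$ lie in $[0,1]^n$ for all small $t>0$. One of them has a lower cost than $x$, because
\[
\fun(x+tw)+\fun(x-tw)-2\fun(x)=-\lambda t^2\|w\|_2^2
\]
is negative.
\end{proof}

\section{Numerical example}\label{sec:ex}
Take $m=1$, $n=2$, $A=(1~~2)$ and $\xtrue=(1,0)^T$, so that $k=\gamma=1$. For $0<\lambda<1$, the hypotheses of all three theorems hold. Nevertheless,
\[
\fun\big(0,\tfrac12\big)=\tfrac38\lambda<\tfrac12\lambda=\fun(\xtrue).
\]
The global minimum over $[0,1]^2$ is therefore attained at a point other than $\xtrue$. So the distance $1$ in Theorem \ref{radius} does occur, and Theorem \ref{binary} does not extend from the vertices to the whole cube, however small $\lambda$ is.

For $\lambda=1$, we have $\fun(t,0)=\frac12$ for all $t\in[0,1]$, and the conclusions of all three theorems fail. Hence ``definite'' cannot be replaced by ``semidefinite'' in ({\tt a}), and $\lambda k<\gamma$ cannot be replaced by $\lambda k\le\gamma$.

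\section{Conclusion}
The three guarantees of \cite{fos18} all follow from the positivity of one slope. Near the true signal, positivity is read from the identity \eqref{eq:key}; at the other binary points, it follows from $h_i=h_i^2$ outside the support. Spurious local minima may exist, but under the same hypotheses each of them has both a fractional entry and a fully reversed bit.

\end{document}
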